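# Converse Theorems for Bilinear Neural Feedback Loops: Lossless Single-Input Quadratic Design and a Multi-Input Test Cubic in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time systems that are affine in the state and whose coefficients are neural networks in the input. We give designs whose failure rules out every continuous controller with finite gain and prescribed performance. For one input, suppose that such a controller makes a quadratic Lyapunov function decay exponentially on an ellipsoid. We show that a linear law, scheduled on the scalar unknown of an algebraic loop, does so on the same ellipsoid with an arbitrarily small loss in rate. This law is certified by linear matrix inequalities containing one scalar multiplier function. Setting the multiplier to zero gives a convex program for each input range, at the cost of shrinking the ellipsoid by a sharp factor that depends only on the decay rates. For any fixed number of inputs and fixed horizon, we give an algorithm that is cubic in the state dimension. It either returns a controller meeting an exponential bound on a given ellipsoid, up to explicit slack, or proves that no continuous controller meets the bound. The designed controllers may be discontinuous. Competing with all discontinuous controllers as well is coNP-hard.

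## I. Introduction

Learned models of plants that are not affine in the input are often affine in a lifted state, with networks describing how the coefficients depend on the input [2]. Shah and Cortés [1] call these models bilinear neural feedback loops (NFLs). They stabilize them with an implicit controller computed from linear matrix inequalities (LMIs), and they raise the questions of what infeasibility of the LMIs means and how the design scales. Infeasibility of their LMIs need not reflect any defect of the plant. For example,
$$x^+=2x+\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$$
is linear and controllable, but its uncertainty model allows both neurons to have slope zero and therefore contains $x^+=2x$. We ask whether a tractable design can fail only when all continuous controllers fail.

*Literature Review:* The LMIs of [1] extend the gain-scheduling design [3] for bilinear systems. Recent conditions for bi-Lipschitz input nonlinearities [4] and for implicit neural controllers [5] are also only sufficient. The duality results in [6] concern the analysis of linear plants and produce a destabilizing member of a class of nonlinearities. They do not address the given network. The closest exact results concern single-input linear plants with saturation [7] or quantization [8]. For homogeneous, control-affine bilinear systems, [9] shows that quadratic control Lyapunov functions are very restrictive. General neural models can be treated by subdividing the state space [10] or by mixed-integer verification [11], with worst-case exponential cost.

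Several of our ingredients have precedents. Scheduling on internal signals is standard [12], as are topological obstructions to continuous feedback [13]. The homology of sets defined by quadratic inequalities is governed by inertia indices [14], and is computable in polynomial time when there are few inequalities and few nonquadratic variables [15]. Relaxing a labeling problem to linear equations is a standard device in promise constraint satisfaction [16].

*Statement of Contributions:* We compare against a class of implicit controllers that contains every continuous feedback, and we require finite gain throughout.

Our first contribution is a lossless design for one input and quadratic Lyapunov functions (Theorem IV.1). It assumes only continuity of the networks and one-sided derivatives at the equilibrium. Every ellipsoid on which some controller achieves rate $\rho$ is certified, at any rate $\bar\rho>\rho$, by LMIs with a suitable scalar multiplier function.

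Our second contribution removes the multiplier (Theorem IV.3). For each input range, the resulting program is jointly convex in the Lyapunov matrix and the gains, and it is finite for ReLU networks. For a suitable range it recovers the ellipsoid scaled by any factor below $\sqrt{1-\rho^2/\bar\rho^2}$, whatever the width, depth and state dimension.

Our third contribution treats several inputs and assumes no Lyapunov function (Theorem V.2). Given an ellipsoid and an exponential bound, an algorithm either meets the bound up to explicit slack or rules out all continuous controllers, including dynamic and time-varying ones. For a fixed number of inputs and a fixed horizon, its cost is cubic in the state dimension and polynomial in the regularity constants of the networks and the inverse tolerance. Proposition V.3 shows that the corresponding problem for arbitrary feedback is coNP-hard.

## II. Preliminaries

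We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb D$ for the closed unit ball of $\mathbb R^l$. For $P\succ0$, let $|x|_P=(x^TP^{-1}x)^{1/2}$ and $\mathcal E_P=\{x:|x|_P\le1\}$. Blocks determined by symmetry are marked $\star$, and $\operatorname{clip}_I$ is the projection onto an interval $I$.

### A. Implicit Controllers

An *implicit controller* is a pair of equations
$$w=G(x,w),\qquad u=\kappa(x,w),\qquad w\in\mathcal W,\tag{1}$$
where $\mathcal W$ is a nonempty compact convex subset of a Euclidean space, $G$ takes values in $\mathcal W$, and $G,\kappa$ are continuous. Let $\mathcal K(x)$ be the set of inputs given by the solutions of (1). It is nonempty by Brouwer's theorem. We do not require uniqueness, but all guarantees must hold for every $u\in\mathcal K(x)$. Taking $\mathcal W$ to be a point gives any continuous feedback. This includes well-posed implicit networks with continuous solution maps.

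**Lemma II.1 (Index).** *Let $u$ be scalar. On $\{(x,u):u\notin\mathcal K(x)\}$ there is a locally constant integer function $\iota$ that equals $0$ when $u>\max\mathcal K(x)$ and equals $1$ when $u<\min\mathcal K(x)$.*

*Proof.* Let $\iota(x,u)$ be the fixed point index [17] of $G(x,\cdot)$ on the relatively open set $O(x,u)=\{w\in\mathcal W:\kappa(x,w)>u\}$. Its boundary contains no fixed point. By compactness, for $(x',u')$ near $(x,u)$, the sets $O(x',u')$ and $O(x,u)$ contain the same fixed points of $G(x',\cdot)$ and have none on their boundaries. Excision and homotopy invariance give local constancy. The index is $0$ on a set containing no fixed point, and $1$ on a set containing all of them. ∎

For a continuous feedback $k$, the function $\iota$ is the indicator of $k(x)>u$.

### B. Quadratic Functions on a Ball

We use two published facts.

- *Strict S-lemma* [18]. If $x^TM_1x<0$ for all $x\ne0$ with $x^TM_2x\ge0$, then $M_1+\tau M_2\prec0$ for some $\tau\ge0$.
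- *Martínez's theorem* [19]. A quadratic polynomial has at most one local maximizer on $\mathbb D$ that is not a global maximizer.

**Lemma II.2 (Separation).** *Let $f$ be a polynomial of degree at most two and let $\mathcal B=\{x\in\mathbb D:f(x)>0\}$. Let $C^0,C^1\subset\mathcal B$ be compact sets such that no connected component of $\mathcal B$ meets both. Then some affine function is positive on $C^0$ and negative on $C^1$.*

*Proof.* The claim is clear if $l=1$ or if one of the sets is empty. Otherwise, use orthogonal coordinates in which
$$f(x)=a_0+\sum_{i=1}^l(\lambda_ix_i^2+2a_ix_i),\qquad \lambda_1\ge\dots\ge\lambda_l,\quad a_1,\dots,a_l\ge0.$$
Increase $a_1,\dots,a_l$ and decrease $a_0$ slightly, so that $f$ decreases on $\mathbb D$ but remains positive on $C^0\cup C^1$. This shrinks $\mathcal B$ and preserves the hypothesis. We may thus assume $a_1,\dots,a_l>0$.

Now $f$ has a unique maximizer on $\mathbb D$, and a unique maximizer $\hat x(s)$ on each slice $\mathbb D\cap\{x_1=s\}$. Indeed, the free coordinates of a maximizer are nonnegative, and $f$ is strictly concave in their squares. By uniqueness, the curve $\hat x$ is continuous.

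Every component of $\mathcal B$ contains a local maximizer of $f$ on $\mathbb D$, and by Martínez's theorem there are at most two of these. Hence $\mathcal B$ has exactly two components, one containing $C^0$ and the other $C^1$.

Let $\bar x$ be a local maximizer. The first- and second-order optimality conditions give $\tau\ge0$ with $\tau(1-|\bar x|^2)=0$ such that $g=f+\tau(1-|x|^2)$ is stationary at $\bar x$ and concave along $\bar x^\perp$. Thus $\tau\ge\lambda_2$, so $g$ is concave on every slice. On the slice through $\bar x$ we obtain $f\le g\le g(\bar x)=f(\bar x)$.

Both local maximizers therefore lie on the curve $\hat x$. Between them the curve leaves $\mathcal B$, say at $s_0$. The hyperplane $x_1=s_0$ then misses $\mathcal B$ and has one component on each side. ∎

## III. Problem Formulation

The bilinear NFL of [1] has state $z\in\mathbb R^l$, input $u\in\mathbb R^m$ and dynamics
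$$z^+=A_0z+B_0u+\tilde D(z\otimes u)+\phi(u)+\Psi(u)z,$$
where $\phi$ and $\Psi$ are fixed networks. Moving an equilibrium $(z_*,u_*)$ to the origin gives
$$x^+=\mathcal A(u)x+b(u),\qquad b(0)=0,\tag{2}$$
with $\mathcal A$ and $b$ continuous. We use only these two functions, so our results do not depend on how the networks realize them.

An implicit controller *has rate $\rho$ on $\mathcal E_P$* if there is $\gamma>0$ such that
$$|\mathcal A(u)x+b(u)|_P\le\rho|x|_P,\qquad |u|_\infty\le\gamma|x|_P\tag{3}$$
for all $x\in\mathcal E_P$ and $u\in\mathcal K(x)$. The second inequality is the finite gain requirement. If $\rho<1$, then $\mathcal E_P$ is forward invariant, and states and inputs converge exponentially. Containment of $\mathcal E_P$ in an ellipsoidal region of interest is an additional LMI in $P$ [1], and can be appended to the conditions below.

**Problem:** Find tractable designs that stabilize (2) whenever some implicit controller does, with comparable rate and region of attraction.

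The difficulty is that the inputs satisfying (3) at a given state form an arbitrary nonconvex set. We therefore fix the input instead. The states at which it fails are described by a quadratic inequality, so they have a simple topology, and the controller must avoid all of them.

## IV. Controller Design with One Input

In this section $m=1$, and we assume that the limits $d_\pm=\lim_{u\to0^\pm}b(u)/u$ exist. This holds for multilayer perceptrons with continuous, piecewise smooth activations.

### A. Secant Reformulation

We parameterize the input as $u(w)=w-\operatorname{clip}_{[-1,1]}(w)$ and define
$$A(w)=\mathcal A(u(w)),\qquad B(w)=\begin{cases}b(u(w))/u(w),&|w|>1,\\[2pt] \frac{1+w}{2}\,d_++\frac{1-w}{2}\,d_-,&|w|\le1.\end{cases}$$
The interval $[-1,1]$ fills in a possible kink of $b$ at the origin. Both functions are continuous, and (2) becomes $x^+=A(w)x+B(w)u(w)$. We consider controllers that solve the scalar equation
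$$u(w)=K(w)x,\qquad w\in[w_-,w_+],\tag{4}$$
and apply $u(w)$. Throughout, $w_-\le-1$, $w_+\ge1$ and $u_\pm=u(w_\pm)$.

### B. Lossless Conditions

For $Y:[w_-,w_+]\to\mathbb R^{1\times l}$ and $\tau:[w_-,w_+]\to\mathbb R_{\ge0}$, consider
$$\begin{bmatrix}(\bar\rho^2+\tau u^2)P&\star&\star\\ AP+BY&P&\star\\ \sqrt\tau\,Y&0&1\end{bmatrix}\succeq0\ \text{ on }[w_-,w_+],\qquad \begin{bmatrix}u_\pm^2&Y(w_\pm)\\ \star&P\end{bmatrix}\succeq0.\tag{5}$$
For fixed $w_\pm$ and $\tau$, these are LMIs in $(P,Y)$.

**Theorem IV.1 (Lossless Synthesis).** *Let $m=1$, suppose that $d_\pm$ exist, and let $P\succ0$ and $0<\rho<\bar\rho<1$.*

*(i) If (5) holds with $Y$ continuous, then (4) with $K=YP^{-1}$ is an implicit controller with rate $\bar\rho$ on $\mathcal E_P$.*

*(ii) If some implicit controller has rate $\rho$ on $\mathcal E_P$, then (5) holds with the same $P$ for some $w_\pm$, some $\tau$, and some continuous piecewise affine $Y$.*

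*Proof.* A linear change of coordinates reduces both statements to $P=I$. By Schur complements, (5) then reads
$$|(A+BK)x|^2+\tau(Kx)^2\le(\bar\rho^2+\tau u^2)|x|^2\ \ \text{for all }x,w,\qquad |K(w_\pm)|\le|u_\pm|.\tag{6}$$

*(i)* Let $x\in\mathbb D$. The function $\psi(w)=u(w)-K(w)x$ satisfies $\psi(w_-)\le0\le\psi(w_+)$. Its zeros are therefore exactly the fixed points of $w\mapsto\operatorname{clip}_{[w_-,w_+]}(w-\psi(w))$, so (4) has the form (1). At a zero, $x^+=(A+BK)x$, and (6) gives
$$|x^+|^2\le\bar\rho^2|x|^2-\tau u^2(1-|x|^2)\le\bar\rho^2|x|^2.$$
The gain is at most $\max_w|K(w)|$.

*(ii)* Let $A_*=\mathcal A(0)$. If $\|A_*\|\le\bar\rho$, take $w_\pm=\pm1$, $K=0$ and $\tau=0$. Otherwise fix a unit vector $e$ with $|A_*e|>\bar\rho$.

Call $x\in\mathbb D$ *bad for $u$* if $|\mathcal A(u)x+b(u)|>\rho|x|$. In that case $u\notin\mathcal K(x)$, so the index $\iota(x,u)$ of the given controller is defined. By (3), $\iota(x,u)=0$ if $u>\gamma|x|$, and $\iota(x,u)=1$ if $u<-\gamma|x|$.

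*Step 1: small inputs.* We show that, possibly after replacing $e$ by $-e$,
$$\iota(e,0)=1,\qquad\iota(-e,0)=0,\qquad d_\pm^TA_*e<0,\qquad |A_*^Tp|\le\rho|p|\ \text{ for all }p\perp d_\pm,\tag{7}$$
where each sign is taken separately.

Let $\Omega=\{y\in\mathbb R^l:|A_*y+d_+|>\rho|y|\}$, and fix $s$ with $s(|A_*e|-\rho)>|d_+|$. We use the following observation for $e'\in\{e,-e\}$:

> (∗) If a path in $\Omega$ joins $se'$ to a point $y$ with $|y|<1/\gamma$, then $\iota(e',0)=0$.

Indeed, for small $u>0$, the path multiplied by $u$ consists of states that are bad for $u$, by compactness. So does the segment from $use'$ to $e'$, by the choice of $s$. Hence $\iota(e',u)=\iota(uy,u)=0$. Since $e'$ is bad for $0$, letting $u\to0$ proves (∗).

Suppose that $\iota(e,0)\ne0$. If $d_+^TA_*e'\ge0$, the open ray through $e'$ lies in $\Omega$, and (∗) applies. It follows first that $d_+^TA_*e<0$, and then that $\iota(-e,0)=0$.

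Next, suppose that a unit vector $p\perp d_+$ satisfies $|A_*^Tp|>\rho$, and put $v=A_*^Tp/|A_*^Tp|$. The open cone $\{y:|p^TA_*y|>\rho|y|\}$ lies in $\Omega$ and contains $\pm v$. In particular $|A_*v|>\rho$, so
$$t\mapsto|A_*(se+tv)+d_+|^2-\rho^2|se+tv|^2$$
is convex. It is positive at $t=0$, and hence on one of the two half-lines starting there. Following that half-line into the cone, and then moving radially towards the origin, gives a path as in (∗). This is a contradiction.

Thus $\iota(e,0)\ne0$ implies $\iota(-e,0)=0$ and the assertions about $d_+$ in (7). Reversing the sign of the input replaces $\iota(x,u)$ by $1-\iota(x,-u)$ and $d_+$ by $-d_-$. The same argument therefore shows that $\iota(-e,0)\ne1$ implies $\iota(e,0)=1$ and the assertions about $d_-$. These two implications prove (7) when $\iota(e,0)\neq0$. If $\iota(e,0)=0$, replace $e$ by $-e$ and apply them in the opposite order.

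*Step 2: the gain near the equilibrium.* Let $\Xi=\{p:|A_*^Tp|>\rho|p|\}$. It contains $p_0=A_*e$, because $|A_*^Tp_0|\ge|p_0|^2$. Since $\Xi$ is the positive set of a quadratic form, for each $p\in\Xi$ one of $\pm p$ is joined to $p_0$ by a segment in $\Xi$. By (7), the functionals $d_\pm^T$ do not vanish on $\Xi$ and are negative at $p_0$. Hence $d_+^Tp$ and $d_-^Tp$ have the same strict sign for every $p\in\Xi$.

Consequently, for $|w|\le1$, no $p\in\Xi$ is orthogonal to $B(w)$, and $B(w)^TA_*e<0$. Set $K^\circ=-B^TA/|B|^2$. For $|w|\le1$,
$$\|A+BK^\circ\|=\|(I-BB^T/|B|^2)A_*\|\le\rho,\qquad K^\circ e>0.$$
Define
$$C_u=\{x\in\mathbb D:|\mathcal A(u)x+b(u)|\ge\bar\rho|x|\}.$$
By continuity, there is $\nu>0$ such that $\|A+BK^\circ\|<\bar\rho$ and $K^\circ e>\nu$ for $|w|\le1+\nu$, and such that $\pm e\in C_{\pm\nu}$, $\iota(e,\nu)=1$ and $\iota(-e,-\nu)=0$. For $|w|\le1+\nu$ we take $K=K^\circ$ and $\tau=0$.

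*Step 3: continuation.* Fix $u_+>\max\{\gamma,\nu\}$. The set $\{(x,u):\nu\le u\le u_+,\ x\in C_u\}$ is compact, and $\iota$ is defined on it. It splits into the compact set where $\iota=0$ and the compact set where $\iota\neq0$. Denote their fibers by $C_u^0$ and $C_u^1$, and note that $0\in C_u^0$. Call a row vector $K$ *valid at $u$* if
$$Kx<u\ \text{ on }C_u^0,\qquad Kx>u\ \text{ on }C_u^1.$$
The vectors valid at $u$ form a convex set. By compactness, each of them remains valid near $u$.

Valid vectors exist at every $u\in[\nu,u_+]$. If $b(u)=0$, then $C_u$ is star-shaped about the origin, so $C_u^1$ is empty and $K=0$ is valid. If $b(u)\ne0$, all points of $C_u$ are bad for $u$, and $\iota(\cdot,u)$ is constant on the components of the bad set. Lemma II.2 gives a separating affine function. It is positive at the origin, so it can be scaled to the form $u-Kx$.

At $u=u_+$ the set $C_u^1$ is empty, so $K=0$ is valid.

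At $u=\nu$ the vector $K^\circ=K^\circ(1+\nu)$ is valid. To see this, put $F=A+BK^\circ$ and $r(x)=\nu-K^\circ x$, so that $x^+=Fx+Br(x)$. Since $\|F\|<\bar\rho$, the function $r$ does not vanish on $C_\nu$, and the set $\mathcal O=\{y:|Fy+B|\ge\bar\rho|y|\}$ is convex. Thus $C_\nu$ is the union of the two convex sets
$$\{x\in\mathbb D:\ \pm r(x)>0,\ x/r(x)\in\mathcal O\}.$$
The first contains $0$ and the second contains $e$. They are therefore $C_\nu^0$ and $C_\nu^1$.

A partition of unity now gives a continuous choice of valid vectors on $[\nu,u_+]$ that starts at $K^\circ$ and ends at $0$. Negative inputs are treated by reversing the sign of the input. We obtain a continuous $K$ on $[w_-,w_+]$ with $K(w_\pm)=0$.

*Step 4: the multiplier.* Let $|w|\ge1+\nu$, and let $x\ne0$ satisfy $(Kx)^2\ge u^2|x|^2$. The point $x'=ux/(Kx)$ lies in $\mathbb D$ and satisfies $Kx'=u$. By validity $x'\notin C_u$, which means that $|(A+BK)x|<\bar\rho|x|$. The strict S-lemma gives $\tau(w)\ge0$ for which the first inequality in (6) is strict for all $x\neq0$. It is also strict for $|w|\le1+\nu$. By compactness, a sufficiently fine piecewise affine interpolant of $K$ still admits such multipliers. ∎

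**Remark IV.2 (Controller Structure).** With $K$ piecewise affine, (4) is an implicit ReLU network whose outputs multiply the state. This is the type of controller proposed in [1], except that its neurons need not be those of the plant. A solution can be located by bisection.

The solution need not be unique, and (5) can be feasible when no continuous feedback satisfies (3). For example, let $x^+=2x-g(u)$, where $g(u)$ equals $u$ for $u\le3$, $6-u$ for $3\le u\le5$, and $u-4$ for $u\ge5$. The implicit law $g(u)=2x$ has rate zero. A continuous feedback $k$ with rate below one on $[-4,4]$ would satisfy $k(0)=0$ and $x<g(k(x))<3x$ for $x>0$. It would have to reach $3$ before reaching $5$. But $k(x)=3$ forces $x>1$, while $k(x)=5$ forces $x<1$. •

### C. Convex Synthesis

The product $\tau P$ prevents (5) from being jointly convex in all its unknowns. Setting $\tau=0$ and eliminating $Y$ in the interior gives the following conditions on $(P,Y_+,Y_-)$:
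$$p^T\big(\bar\rho^2P-A(w)PA(w)^T\big)p>0\quad\text{for all }w\in[w_-,w_+],\ 0\ne p\perp B(w),\tag{8a}$$
$$\begin{bmatrix}\bar\rho^2P&\star\\ A(w_\pm)P+B(w_\pm)Y_\pm&P\end{bmatrix}\succ0,\qquad\begin{bmatrix}u_\pm^2&Y_\pm\\ \star&P\end{bmatrix}\succeq0.\tag{8b}$$
They are convex for each choice of the two scalars $w_\pm$.

**Theorem IV.3 (Convex Synthesis).** *Let $m=1$, suppose that $d_\pm$ exist, and let $0<\rho<\bar\rho<1$.*

*(i) If (8) holds, then a controller (4) has rate $\bar\rho$ on $\mathcal E_P$.*

*(ii) If some implicit controller has rate $\rho$ on $\mathcal E_{P_0}$ and $0<\epsilon<\sqrt{1-\rho^2/\bar\rho^2}$, then (8) holds with $P=\epsilon^2P_0$ for some $w_\pm$ and $Y_\pm$.*

*(iii) If $\mathcal A$ and $b$ are piecewise affine with $N$ pieces on $[u_-,u_+]$, then (8) is equivalent to $O(N)$ LMIs of size at most $2l$.*

*Proof.* *(i)* Take $P=I$. By (8a), for each $w$ the convex set $\{K:\|A+BK\|<\bar\rho\}$ is nonempty: it contains $-B^TA/|B|^2$ if $B\ne0$, and $0$ otherwise. A partition of unity gives a continuous selection with $K(w_\pm)=Y_\pm$. Then (5) holds with $\tau=0$.

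*(ii)* Take $P_0=I$, and choose $\rho_1>\rho$ with $\rho_1^2/(1-\epsilon^2)<\bar\rho^2$. Theorem IV.1 gives $K$ and $\tau$ satisfying (6) with $\rho_1$ in place of $\bar\rho$. Replace $w_+$ by the smallest $w\ge1$ with $\epsilon|K(w)|\le|u(w)|$, and $w_-$ by the largest such $w\le-1$. On the new interval, $|u|\le\epsilon|K|$. Substituting $x=K^T$ in (6) gives $\tau|K|^2\le\rho_1^2+\tau u^2$. Hence $\tau u^2\le\epsilon^2(\rho_1^2+\tau u^2)$, and
$$\|A+BK\|^2\le\rho_1^2+\tau u^2\le\frac{\rho_1^2}{1-\epsilon^2}<\bar\rho^2.$$
This gives (8) with $P=\epsilon^2I$ and $Y_\pm=\epsilon^2K(w_\pm)$.

*(iii)* Split $[w_-,w_+]$ at the breakpoints and at $\pm1$. On each subinterval, $A$ is affine and $B$ is a nonzero scalar multiple of an affine function $\tilde B$. Take $\tilde B=B$ on $[-1,1]$ and its neighbors, and $\tilde B=b$ elsewhere. By the strict S-lemma and compactness, (8a) holds on the subinterval if and only if
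$$\bar\rho^2P-APA^T+\sigma\tilde B\tilde B^T\succ0$$
there, for some constant $\sigma\ge0$. Rescale the subinterval to $s\in[0,1]$, and write this matrix as $(1-s)^2N_0+2s(1-s)N_1+s^2N_2$. The $N_i$ are linear in $(P,\sigma)$.

A symmetric quadratic matrix polynomial is positive semidefinite on $[0,1]$ exactly when it equals $R(s)^TR(s)+s(1-s)Z$, with $R$ affine and $Z\succeq0$ [20]. Apply this after subtracting a small multiple of $((1-s)^2+s^2)I$. Positive definiteness is then equivalent to the existence of $X$ with
$$X+X^T\succeq0,\qquad\begin{bmatrix}N_0&N_1-X\\ \star&N_2\end{bmatrix}\succ0.\qquad∎$$

In particular, (8) gives the exact infimum of the rates achievable locally with a quadratic Lyapunov function. If some controller has rate $\rho$ on every multiple of $\mathcal E_{P_0}$, then (8) certifies every multiple at any rate $\bar\rho>\rho$.

**Remark IV.4 (Sharpness).** The factor in (ii) cannot be increased. Consider
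$$x_1^+=n(x_1-u),\qquad x_2^+=a(u)x_2,$$
where $a(u)=\min\{2,\rho/\sqrt{1-u^2}\}$ for $|u|<1$ and $a(u)=2$ otherwise. The feedback $u=x_1$ has rate $\rho$ on $\mathbb D$, because $x_2^2\le(1-x_1^2)|x|^2$ there. Taking $p=(0,1)$ in (8a) forces $u_+<\sqrt{1-\rho^2/\bar\rho^2}$. The first row of $A+BY_+P^{-1}$ in (8b) gives $(1-\bar\rho/n)\sqrt{P_{11}}\le u_+$. Now let $n\to\infty$. •

## V. Controller Design with Several Inputs

With several inputs, a controller can go around an unfavorable input value, so the argument above no longer applies. We replace it by a test for whether failing states can be chosen coherently over the whole input space. Only a few eigenvectors per input value are needed, and coherence is tested by linear equations over the field $\mathbb F_2$.

### A. A Parity Test

Let $L\ge2$ and $0<\eta<1$. Let $E(v)=[M(v)\ \ c(v)]$ be a matrix with $l+1$ columns, defined for $v\in[-1,1]^m$, such that
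$$\|E(v)\|\le L,\qquad\|E(v)-E(v')\|\le L|v-v'|_\infty.$$
We wish to choose $v$, for each $x\in\mathbb D$, so that $|M(v)x+c(v)|\le1$.

Put $d=m+1$ and $\mathcal I=[-1,1]^m\times[0,1]$. For $a=(v,\theta)\in\mathcal I$ and $\xi=(x,t)\in\mathbb R^{l+1}$, define the symmetric matrix $S_a$ by
$$L^2\,\xi^TS_a\xi=(1-\theta)\big(|M(v)x+c(v)t|^2-t^2\big)+\theta\big(t^2-|x|^2\big).\tag{9}$$
Then $\|S_a\|\le1$ and $\|S_a-S_{a'}\|\le4|a-a'|_\infty$. Set
$$J=(d+1)!,\qquad c_d=\frac{1}{(d+2)(1+J)^{d+2}},\qquad\beta=\frac{\eta}{8L^3},\qquad\mu=\frac{c_d^2\beta^3}{100}.$$
Take the standard triangulation of a cubical grid on $\mathcal I$ with spacing $1/\lceil4/\mu\rceil$. Each vertex belongs to at most $J$ simplices of dimension $d$, and $S_a$ varies by at most $\mu$ on each simplex.

For a vertex $a$, let $W_a$ be spanned by orthonormal eigenvectors for the $d+1$ largest eigenvalues of $S_a$. If $l\le d$, take $W_a=\mathbb R^{l+1}$. Let $\Lambda_a$ be a $\mu$-net of the unit ball of $W_a$ with $O_d(\mu^{-d-1})$ points.

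A *labeling* of a simplex assigns a point of $\Lambda_a$ to each of its vertices $a$. A labeling of a $d$-simplex is *admissible* if $\xi^TS_a\xi>\mu|\xi|^2$ for each of its vertices $a$ and every $\xi$ in the convex hull of the labels. Admissibility is decided by minimizing quadratic functions of $d+1$ variables over a simplex.

The *parity system* has one unknown in $\mathbb F_2$ for each admissible labeling, and the following equations.

- **(P1)** For each $d$-simplex, the unknowns of its admissible labelings sum to $1$.
- **(P2)** For each labeling of a $(d-1)$-simplex not contained in $\partial\mathcal I$, the unknowns of the admissible labelings extending it sum to $0$.

The system has size $O_m\big((L/\eta)^{O(m^2)}\big)$, which does not depend on $l$.

**Proposition V.1 (Parity Test).**

*(i) If the parity system is solvable, then no implicit controller with outputs in $[-1,1]^m$ satisfies $|M(v)x+c(v)|\le1$ for all $x\in\mathbb D$ and $v\in\mathcal K(x)$.*

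*(ii) If it is not solvable, then for every $x\in\mathbb D$ some grid value $v$ satisfies $|M(v)x+c(v)|\le1+\eta$.*

*Proof.* *(i)* Let $\Sigma$ be the simplicial complex generated by the admissible labelings. Its vertices are pairs $(a,\xi)$ with $\xi\in\Lambda_a$. Linear interpolation defines maps $\pi:\Sigma\to\mathcal I$ and $\xi:\Sigma\to\mathbb R^{l+1}$. By admissibility,
$$\xi(s)^TS_{\pi(s)}\xi(s)>0\qquad\text{for all }s\in\Sigma.\tag{10}$$
By (P2), a solution of the parity system is a $d$-cycle of $(\Sigma,\pi^{-1}(\partial\mathcal I))$ with coefficients in $\mathbb F_2$. By (P1), $\pi$ maps it to the fundamental class of $(\mathcal I,\partial\mathcal I)$.

Suppose that a controller (1) with the stated property exists. By clipping, we may assume that $\kappa$ takes all its values in $[-1,1]^m$. We regard $\mathcal W$ as a subset of its affine hull, so that $\mathcal D=\mathcal I\times\mathcal W$ is a topological ball. By the Künneth formula, the map
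$$\Phi=\pi\times\mathrm{id}:(\Sigma\times\mathcal W,\ \Phi^{-1}(\partial\mathcal D))\to(\mathcal D,\partial\mathcal D)$$
is nonzero on homology with coefficients in $\mathbb F_2$.

It follows that $\Phi$ agrees at some point with any continuous map $\Gamma:\Sigma\times\mathcal W\to\mathcal D$. Otherwise, identify $\mathcal D$ with a round ball and push $\Phi$ to the boundary along the ray from $\Gamma$ through $\Phi$. This is a homotopy relative to $\Phi^{-1}(\partial\mathcal D)$, so $\Phi$ would vanish on homology.

Write $\pi(s)=(v,\theta)$ and $\xi(s)=(x,t)$. Since $\xi(s)\neq0$, the point $\hat x=tx/\max\{t^2,|x|^2\}\in\mathbb D$ depends continuously on $s$. Take
$$\Gamma(s,w)=\big(\kappa(\hat x,w),\ \operatorname{clip}_{[0,1]}(\theta+|x|^2-t^2),\ G(\hat x,w)\big).$$
At a point where $\Gamma=\Phi$, we have $v\in\mathcal K(\hat x)$. If $|x|>|t|$, then $\theta=1$, and (9) is negative. If $|x|\le|t|$, then $\hat x=x/t$ and $\theta(t^2-|x|^2)=0$, so (9) is nonpositive. Both cases contradict (10).

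*(ii)* Suppose that some $x_0\in\mathbb D$ satisfies $|M(v)x_0+c(v)|>1+\eta$ for every grid value $v$. We construct one label per vertex so that every $d$-simplex is labeled admissibly. The indicator of these labelings solves the parity system, because each interior facet belongs to two simplices.

Let $x_1=(1-\eta/(2L))x_0$, and let $\xi_0$ be the unit vector along $(x_1,1)$. At $(x_1,1)$, both parenthesized quadratic terms in (9) are at least $\eta/(2L)$. Hence $\xi_0^TS_a\xi_0\ge2\beta$ at every vertex. Let $\Pi_a$ be the spectral projector of $S_a$ for the eigenvalues greater than $\beta$. Since $\|S_a\|\le1$,
$$\xi_0^T\Pi_a\xi_0\ge\beta.\tag{11}$$
We choose vectors $y_a\in W_a\cap\operatorname{range}\Pi_a$ with $|y_a|\le1$ as follows.

Call $a$ *thin* if $\operatorname{rank}\Pi_a\le d+1$. For thin vertices set $y_a=\Pi_a\xi_0$.

Process the remaining vertices one at a time. At such a vertex, $W_a\subset\operatorname{range}\Pi_a$ and $\dim W_a=d+1$. For each $d$-simplex $\sigma$ containing $a$, choose a unit vector $n_\sigma\in W_a$ orthogonal to the at most $d$ vectors already chosen on $\sigma$. Set $y_a=J^{-1}\sum_\sigma\pm n_\sigma$, with signs that maximize the norm, as in Bang's lemma [21]. Since changing one sign cannot increase the norm, $|n_\sigma^Ty_a|\ge1/J$ for every $\sigma$.

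Let $y$ be a convex combination of the vectors on one $d$-simplex. Let $z_0$ be the contribution of its thin vertices, with total weight $\lambda_0$. Form partial sums $z_1,z_2,\dots$ by adding the other terms, with weights $\lambda_1,\lambda_2,\dots$, in the order of processing. By (11), $|z_0|\ge\beta\lambda_0$. For $j\ge1$, the construction gives $|z_j|\ge\lambda_j/J$, and hence $|z_{j-1}|\le(1+J)|z_j|$. Summing the weights,
$$1\le\big(\beta^{-1}+(d+1)J\big)(1+J)^{d+1}|y|,\qquad\text{so}\qquad|y|\ge c_d\beta.$$

Fix a vertex $a$ of the simplex, and let $R$ be the spectral projector of $S_a$ for the eigenvalues at most $\beta/2$. For any vertex $a'$ of the simplex, the spectra selected by $R$ and $\Pi_{a'}$ are separated by a gap of $\beta/2$. The Davis–Kahan theorem [22] gives
$$\|R\Pi_{a'}\|\le\frac{\|S_a-S_{a'}\|}{\beta/2}\le\frac{2\mu}{\beta}.$$
Thus $|Ry|\le2\mu/\beta$.

Finally, round each chosen vector to its net. The corresponding convex combination $\xi$ of the labels satisfies $|\xi-y|\le\mu$. Hence $|\xi|\ge c_d\beta/2$ and $|R\xi|\le3\mu/\beta\le0.06\,\beta|\xi|$. Therefore
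$$\xi^TS_a\xi\ge\tfrac{\beta}{2}|\xi|^2-2|R\xi|^2>\mu|\xi|^2,$$
which proves admissibility. ∎

### B. Controller Synthesis

A *causal implicit controller* computes $u_t$ from equations of the form (1). These equations may depend on $t$, and may depend continuously on the current state and on all earlier states, inputs and hidden variables. This class contains all continuous static, time-varying and dynamic feedback laws with a fixed initial controller state.

Given $P\succ0$, $\alpha\ge1$, $0<\rho<1$ and $\gamma>0$, consider the specification
$$|x_t|_P\le\alpha\rho^t|x_0|_P,\qquad|u_t|_\infty\le\gamma|x_0|_P\qquad\text{for all }t\ge0,\ x_0\in\mathcal E_P.\tag{12}$$
Measure states by $|\cdot|_P$ and inputs by $|\cdot|_\infty$. We assume that constants $L\ge\max\{2,\gamma,1/\rho\}$ and $0<\delta\le1$ are known such that the following hold.

- **(A1)** On $|u|_\infty\le\gamma$, the maps $\mathcal A$ and $b$ are $L$-Lipschitz, and $\mathcal A$ has norm at most $L$.
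- **(A2)** $|b(su)-sb(u)|_P\le Ls|u|_\infty^2$ for $0\le s\le1$ and $|u|_\infty\le\delta$.

Such constants exist for multilayer perceptrons with ReLU or $C^2$ activations. In the ReLU case, the left side of (A2) vanishes for small $\delta$.

**Theorem V.2 (Multi-Input Synthesis).** *Assume (A1) and (A2). Given a horizon $T\ge1$ and $0<\eta<1$, there is an algorithm that returns one of the following.*

*(a) A rule assigning to each $x_0\in\mathcal E_P$ inputs $u_0,\dots,u_{T-1}$ such that, for $1\le t\le T$,*
$$|x_t|_P\le(1+\eta)\sqrt T\,\alpha\rho^t|x_0|_P,\qquad|u_{t-1}|_\infty\le(1+\eta)\gamma|x_0|_P.$$

*(b) A certificate that no causal implicit controller satisfies (12).*

*The algorithm, and each evaluation of the rule in (a), takes at most*
$$O_{m,T}\Big((L^T/\eta)^{O(m^2T^2)}\log(2/\delta)\Big)$$
*steps. A step is a scalar operation, an evaluation of $(\mathcal A,b)$, or a sum, product or symmetric eigendecomposition of matrices of order at most $l+1$.*

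*Proof.* Take $P=I$ and $\eta'=\eta/3$. Let $y$ stack the vectors $x_t/(\sqrt T\alpha\rho^t)$ for $1\le t\le T$. For $0<r\le1$, write $x_0=r\hat x$ and $u_t=\gamma rv_t$. Then
$$y/r=M_r(v)\hat x+c_r(v),\qquad v=(v_0,\dots,v_{T-1})\in[-1,1]^{mT}.$$
Each block of $E_r=[M_r\ \ c_r]$ is a sum of at most $T$ products of at most $T$ factors, multiplied by a weight at most $L^T$. The factors are $\mathcal A(\gamma rv_t)$ and $b(\gamma rv_t)/r$. By (A1), they are bounded by $L^2$ and are $L^2$-Lipschitz in $v$. By (A1) and (A2), they change by at most $L^3r'$ between radii $r\le r'\le\min\{1,\delta/\gamma\}$. Thus there is $L_T=L^{O(T)}$ that bounds the norm and the Lipschitz constant of every $E_r$, and for which $\|E_r-E_{r'}\|\le L_Tr'$ at such radii.

Let $r_i=(1+\eta')^{-i}$, and let $I$ be the first index with $r_I\le\min\{\delta/\gamma,\eta'/L_T\}$. For $i=0,\dots,I$, form the parity system of $E_{r_i}$ with constants $L_T$ and $\eta'$, and decide its solvability by Gaussian elimination. This takes the stated number of steps.

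Suppose that a causal implicit controller satisfies (12). Stacking its hidden variables over $T$ steps gives an implicit controller $\hat x\mapsto v$ with $v\in[-1,1]^{mT}$ and $|y|/r_i\le|\hat x|\le1$. By Proposition V.1(i), none of the systems is solvable. A solution of any of them is therefore a certificate for (b).

If none is solvable, we define the rule in (a). At $x_0=0$, apply zero inputs. If $r_{i+1}<|x_0|\le r_i$ with $i<I$, take $r=r_i$ and a grid value $v$ minimizing $|y|$. Proposition V.1(ii) gives
$$|y|\le(1+\eta')r_i\le(1+\eta)|x_0|.$$
If $0<|x_0|\le r_I$, take $r=|x_0|$ and minimize over the same grid. Since $\|E_r-E_{r_I}\|\le\eta'$, we get $|y|\le(1+3\eta')|x_0|$. In both cases $r\le(1+\eta)|x_0|$, and the bounds in (a) follow. ∎

For $T=\alpha=1$, the rule in (a) is a static feedback satisfying (3) with rate $(1+\eta)\rho$ on the whole ellipsoid. In general, choose $T$ with $(1+\eta)\sqrt T\alpha\rho^T<1$ and apply the rule every $T$ steps. This stabilizes (2) exponentially from all of $\mathcal E_P$, at a rate that tends to $\rho$ as $T$ grows. The required horizon depends only on $\alpha$, $\rho$ and $\eta$.

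### C. Discontinuous Feedback

Unless P = NP, no polynomial-time algorithm can strengthen alternative (b) to cover arbitrary feedback.

**Proposition V.3 (Hardness).** *Consider single-input bilinear NFLs with one hidden ReLU layer, with $P=I$ and $\gamma=2$, and with network size, $L$ and $1/\eta$ polynomial in $l$. It is coNP-hard to distinguish the following cases.*

*(i) Some static feedback, possibly discontinuous, satisfies (3).*

*(ii) At some $x\in\mathbb D$, every input gives $|x^+|>(1+\eta)\rho|x|$.*

*Proof.* We reduce from not-all-equal 3-satisfiability, which is NP-complete [23]. Assume that the number $n\ge4$ of variables is a square and that each clause has three distinct variables. Let $M_1,M_2,\dots$ list the matrices
$$\sqrt n\,e_ie_i^T\quad(1\le i\le n),\qquad\big(1+\tfrac1{4n}\big)\big(I-\tfrac13aa^T\big),$$
where $a\in\{0,\pm1\}^n$ ranges over the signed incidence vectors of the clauses. All satisfy $0\preceq M_j\preceq\sqrt nI$.

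For $y\in\{\pm1/\sqrt n\}^n$, a clause matrix gives $|M_jy|\ge1$ if the clause is satisfied, and $|M_jy|\le1-1/n$ otherwise. Thus a satisfiable instance has a unit vector $y$ with $\min_j|M_jy|\ge1$.

Put $\zeta=1/(36n^2)$. If the instance is unsatisfiable, then $\min_j|M_jy|\le1-\zeta$ for every unit vector $y$. Indeed, if $\sqrt n|y_i|>1-\zeta$ for all $i$, then $y$ is within $\sqrt{2\zeta}$ of its normalized sign vector. A violated clause then gives $|M_jy|\le1-1/n+2\sqrt{2\zeta}\le1-\zeta$.

Let $\omega=\zeta/40$ and $U=[\frac35-\omega,\frac35+\omega]$. On $U$, let $M(u)$ be continuous, piecewise affine and periodic with period $\omega^2$, passing through $\sqrt nI,M_1,\sqrt nI,M_2,\dots$ in each period. Then $|M(u)y|\ge\min_j|M_jy|$ on $U$. Let $M$ fall linearly to zero within distance $\omega^2$ of $U$ and vanish elsewhere. Consider the plant with state $x=(s,y)$ given by
$$s^+=(s-u)/\omega,\qquad y^+=\tfrac58M(u)y,$$
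and set $\rho=\frac12-\frac\zeta4$ and $\eta=\frac\zeta4$, so that $(1+\eta)\rho<\frac12$.

If the instance is satisfiable, take $x=(\frac35,\frac45y)$ with $y$ as above. Inputs outside $U$ give $|s^+|>1$, and inputs in $U$ give $|y^+|\ge\frac12$. This is case (ii).

If it is unsatisfiable, let $x\in\mathbb D$. When $M(s)=0$, the input $u=s$ gives $x^+=0$. Otherwise $|s-\frac35|\le2\omega$, so $|x|\ge\frac12$ and $|y|\le\sqrt{1-s^2}\,|x|\le(\frac45+2\omega)|x|$. Some $u$ within $2\omega^2$ of $s$ satisfies $|M(u)y|\le(1-\zeta)|y|$. For this input, $|u|\le2|x|$ and
$$|x^+|\le\Big(4\omega+\tfrac58(1-\zeta)\big(\tfrac45+2\omega\big)\Big)|x|\le\rho|x|.$$
This is case (i). ∎

**Remark V.4 (Computational Complexity).** With the usual count of $O(l^3)$ operations per matrix step, the cost in Theorem V.2, apart from network evaluations, is cubic in $l$ for every fixed $m$ and $T$. Its other constants are large, so the theorem is a complexity result and we make no claim about practical running times. The program in Theorem IV.3 can be passed to a standard solver. Its size depends on the number of affine pieces, which is linear in the width for one hidden layer but can grow exponentially with depth. •

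## VI. Conclusions

We have given designs for bilinear NFLs whose failure excludes all continuous controllers with finite gain and the corresponding performance. With one input and a quadratic Lyapunov function, a scheduled linear law recovers every achievable ellipsoid with an arbitrarily small loss in rate, and a convex program recovers a sharp fraction of it. With a fixed number of inputs and a fixed horizon, a parity test gives a comparable guarantee on a prescribed ellipsoid, at a cost cubic in the state dimension. Open questions include optimizing the multiplier in (5) jointly with the ellipsoid, optimizing the ellipsoid when there are several inputs, and reducing the constants of the parity test.
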